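\documentclass{svproc}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\mainmatter
\title{Optimal drift estimation from perturbed data: the value of causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal drift estimation from perturbed data}
\institute{}
\maketitle

\begin{abstract}
We determine how accurately the drift of a stochastic differential equation can be recovered from one path of length $T$ when data and model are only correct up to unknown errors of size $\eta$. For periodic drifts of Sobolev regularity $s>d/2+1$ in dimension $d$, the answer depends on whether the data errors may anticipate the driving noise. If they may, the minimax error is of order $T^{-s/(2s+d)}+\eta^{s/(s+2)}$. If they are causal, as for multi-scale data and imperfect sensors, it is of order $T^{-s/(2s+d)}+(\eta^2/T)^{s/(4s+4+d)}+\eta^{s/(s+1)}$. Exponential filtering of the features attains the first rate but not the second. The second is attained by a new Kalman-type estimator, which needs neither the value of $\eta$ nor an estimate of a L\'evy area.
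\keywords{drift estimation, stochastic differential equations, data filtering, causal perturbations, minimax rates, frequentist approach}
\end{abstract}

\section{Introduction}

This paper is concerned with estimating the drift $f$ of a stochastic differential equation (SDE) from a continuous record $Y_t$, $t\in[0,T]$, which is close to a solution without being one. Likelihood-based estimators contain stochastic integrals, so that arbitrarily small errors in the record can change them by an amount of order one \cite{DFM}. Three remedies are in use: subsampling \cite{PPS}, rough path corrections \cite{DFM,CNNR} and data filtering \cite{AGPSZ}. Reich \cite{Reich} compared them from a frequentist perspective, for a scalar parameter in a linear SDE and in the limit of vanishing perturbations, and found that they perform comparably. He named weak scale separation, the choice of the tuning parameters and high-dimensional feature expansions of the drift as directions for further work.

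Behind these directions lies one question. If $f$ is an unknown function and the errors have a given size $\eta$, what is the best possible accuracy, and do the known remedies achieve it? We answer the first part up to constants, for all $T\ge1$ and $\eta\le 1$ and in every dimension (Theorem \ref{thm}). The answer depends on a property which no norm on path space detects, namely whether the errors are \emph{causal}, that is, do not anticipate the driving noise. However long the record, arbitrary errors can conceal a drift of frequency $N$ and amplitude $\eta N^2$. Causal errors can only conceal the amplitude $\eta N$. Between these amplitudes lies a regime in which accuracy still improves with $T$, but more slowly than for exact data. Exponential filtering turns out to be optimal for arbitrary errors and suboptimal for causal ones. We reach the causal rate by adding to the filter a prediction step built from the symmetric gradient of the features.

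For exact data, the rate $T^{-s/(2s+d)}$ is well known \cite{DR,NR}. The literature on filtered data \cite{AGPSZ,GZ,PRZ} treats finitely many parameters and specific multi-scale or coloured-noise models, while \cite{Krumscheid} studies the stability of parametric estimators under more general perturbations. Nonparametric estimation under independent centred measurement noise is considered in \cite{Schmisser}. Our errors need be neither centred nor independent of the state. For independent samples, minimax estimation under small displacements of the data is studied in \cite{CD}, and the optimal trade-off between variance and sensitivity in \cite{JYGS}. Our filter rate governs a trade-off of this kind. The distinction between causal and general couplings is familiar from adapted optimal transport \cite{BKR}. We are not aware of earlier minimax rates for the present problem, or of an earlier indication that causality changes them.

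Section \ref{sec:setting} contains the setting, the main theorem and the estimator. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:example} shows by an example that filtering alone cannot reach the causal rate, and Section \ref{sec:conclusions} concludes.

\section{Kalman-type drift estimation}\label{sec:setting}

We consider $2\pi$-periodic drifts $f:\mathbb{R}^d\to\mathbb{R}^d$ and normalise the known diffusion constant to one. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2$-norm with respect to the uniform probability measure on the torus $\mathbb{T}^d$. Fix $s>d/2+1$ and $R>0$, and let
\[
\cH=\Big\{f:\ \sum_{k\in\mathbb{Z}^d}(1+|k|^2)^s|c_k(f)|^2\le R^2\Big\},
\]
where $c_k(f)$ are the Fourier coefficients. The set $\cH$ is bounded in $C^1$. No gradient structure is assumed.

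\begin{definition}
A \emph{data model} with drift $f\in\cH$ and accuracy $\eta$ consists of a filtration $(\mathcal{F}_t)$, an $(\mathcal{F}_t)$-Brownian motion $W$, a progressively measurable process $r$, an adapted process $X$ and a continuous process $\xi$, all with values in $\mathbb{R}^d$, such that for $t\in[0,T]$
\begin{equation}\label{eq:model}
\dd X_t=(f(X_t)+r_t)\,\dd t+\dd W_t,\qquad \E|r_t|^4\le\eta^4,\qquad \E|\xi_t|^4\le\eta^4 .
\end{equation}
The observations are $Y_t=X_t+\xi_t$. The model is \emph{causal} if $\xi$ is adapted.
\end{definition}

\begin{example}
The two-scale system of \cite{FGL,Reich}, with a nonlinear drift, reads
\begin{equation}\label{eq:twoscale}
\dd Y_t=f(Y_t)\,\dd t+\epsilon^{-1}MP_t\,\dd t,\qquad \dd P_t=-\epsilon^{-1}MP_t\,\dd t+\dd W_t,
\end{equation}
where $P_0=0$ and $M+M^{\rm T}$ is positive definite. Setting $X=Y+P$ gives a causal model with $\xi=-P$, $r=f(Y)-f(X)$ and $\eta=\mathcal{O}(\epsilon^{1/2})$. This is why (\ref{eq:model}) allows for a model error $r$. Other causal examples are a miscalibrated sensor $Y=X+\chi(X)$, with $\chi$ continuous and $|\chi|\le\eta$, and a lagging sensor $\epsilon\,\dd Y=(X-Y)\,\dd t$, $Y_0=X_0$.
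\end{example}

Fix $\alpha\in(0,1/2)$. Let $\mathcal{E}_{\rm all}(T,\eta)$ be the infimum of all $\rho$ for which some estimator $\hat f=\hat f(Y)$ satisfies $\PP(\|\hat f-f\|>\rho)\le\alpha$ for every $f\in\cH$ and every data model of accuracy $\eta$. Define $\mathcal{E}_{\rm causal}(T,\eta)$ in the same way, using causal models only.

\begin{theorem}\label{thm}
For all $T\ge1$ and $\eta\in[0,1]$, with constants depending only on $d,s,R,\alpha$,
\begin{align}
\mathcal{E}_{\rm causal}(T,\eta)&\asymp T^{-\frac{s}{2s+d}}+\Big(\frac{\eta^2}{T}\Big)^{\frac{s}{4s+4+d}}+\eta^{\frac{s}{s+1}},\label{eq:ratec}\\
\mathcal{E}_{\rm all}(T,\eta)&\asymp T^{-\frac{s}{2s+d}}+\eta^{\frac{s}{s+2}}.\label{eq:ratea}
\end{align}
Both rates are attained by estimators which do not depend on $\eta$. Apart from the last term in (\ref{eq:ratec}), the lower bounds already hold for models with $r=0$ and $\sup_t|Y_t-X_t|\le\eta$ almost surely.
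\end{theorem}

In both cases the errors are harmless precisely when $\eta\lesssim T^{-(s+2)/(2s+d)}$. Above this threshold, additional data no longer improve the rate (\ref{eq:ratea}). They continue to improve (\ref{eq:ratec}) until $T$ reaches $\eta^{-(2s+2+d)/(s+1)}$. Up to that point, (\ref{eq:ratec}) is also the minimax rate for causal perturbations of exact solutions in the uniform norm. For (\ref{eq:twoscale}) we obtain the upper bound (\ref{eq:ratec}) with $\eta\asymp\epsilon^{1/2}$, without knowledge of $\epsilon$ or $M$.

We now define the estimator. Let $V_N$ be the space of $\mathbb{R}^d$-valued trigonometric polynomials with frequencies $|k|\le N$. Write $(\nabla\psi)_{ij}=\partial_j\psi_i$ and $S\psi=\frac12(\nabla\psi+\nabla\psi^{\rm T})$. Given $\lambda,\delta>0$ and a switch $\iota\in\{0,1\}$, we associate with each feature $\psi\in V_N$ a symmetric matrix $q_t=q_t^\psi$ and a vector $p_t=p_t^\psi$ through
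\begin{subequations}\label{eq:filter}
\begin{align}
\dd q_t&=\delta^{-1}\big(\iota\,S\psi(Y_t)-q_t\big)\,\dd t,& q_0&=0,\\
\dd p_t&=\lambda\big(\psi(Y_t)-p_t\big)\,\dd t+q_t\,\dd Y_t,& p_0&=0.
\end{align}
\end{subequations}
Both are linear in $\psi$. For $\iota=0$ we have $q=0$, and (\ref{eq:filter}) is the exponential filter of \cite{AGPSZ}, applied to the features instead of the state. For the linear features of \cite{Reich} the two coincide. The new ingredient is the term $q_t\,\dd Y_t$.

Since $q$ is $C^1$, equation (\ref{eq:filter}b) is to be read as the ordinary differential equation
\begin{equation}\label{eq:a}
\dot a_t=\lambda(\psi(Y_t)-p_t)-\dot q_tY_t\qquad\mbox{for}\qquad a_t=p_t-q_tY_t .
\end{equation}
The quadratic function $\Phi_t(x)=a_t\cdot x+\frac12x\cdot q_tx$ satisfies $\nabla\Phi_t(Y_t)=p_t$, because $q_t$ is symmetric. We set
\begin{equation}\label{eq:diamond}
\int_0^Tp_t\diamond\dd Y_t:=\Phi_T(Y_T)-\int_0^T\Big\{(\partial_t\Phi_t)(Y_t)+\frac12{\rm tr}\,q_t\Big\}\dd t .
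\end{equation}
For exact data this is the It\^o integral, and for $\iota=0$ it is the Riemann--Stieltjes integral. The estimator $\hat f_N\in V_N$ is the solution of the linear system
\begin{equation}\label{eq:estimator}
\int_0^Tp_t^\psi\cdot\hat f_N(Y_t)\,\dd t=\int_0^Tp^\psi_t\diamond\dd Y_t\qquad\mbox{for all }\psi\in V_N,
\end{equation}
with $\hat f_N=0$ if the system is singular. The coefficients of (\ref{eq:estimator}) depend continuously on $Y$ in the uniform norm.

\begin{remark}
Let the columns of $\Psi$ form a basis of $V_N$ and let $\mathsf{P}_t$ collect their filtered versions. Then $\hat f_N=\Psi m_T$, where, as long as $\Sigma_t=(\int_0^t\mathsf{P}^{\rm T}\Psi(Y)\,\dd\tau)^{-1}$ exists,
\[
\dd m_t=\Sigma_t\mathsf{P}_t^{\rm T}\diamond\big(\dd Y_t-\Psi(Y_t)m_t\,\dd t\big),\qquad \dot\Sigma_t=-\Sigma_t\mathsf{P}_t^{\rm T}\Psi(Y_t)\Sigma_t .
\]
These are the Kalman--Bucy equations for a static parameter, with $\mathsf{P}_t$ in place of $\Psi(Y_t)$ in the gain. In statistical terms, $\mathsf{P}_t$ is an instrumental variable.
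\end{remark}

The reason for the design (\ref{eq:filter}) is the following identity.

\begin{lemma}\label{lem:identity}
In a causal model, $\tilde p=p-q\xi$ satisfies $\tilde p_0=0$,
\begin{equation}\label{eq:ptilde}
\dd\tilde p=\big\{\lambda(\psi(X)-\tilde p)+qf(X)+h\big\}\dd t+q\,\dd W
\end{equation}
with $h=\lambda(\psi(Y)-\psi(X))-(\lambda q+\dot q)\xi+qr$, and
\begin{multline}\label{eq:identity}
\int_0^Tp\diamond\dd Y=\int_0^T\tilde p\cdot\dd X-\lambda\int_0^T(\psi(Y)-p)\cdot\xi\,\dd t\\
+\frac12\int_0^T\xi\cdot\dot q\,\xi\,\dd t+\frac12(p_T+\tilde p_T)\cdot\xi_T .
\end{multline}
\end{lemma}

\begin{proof}
We have $\tilde p_t=a_t+q_tX_t=\nabla\Phi_t(X_t)$, so (\ref{eq:ptilde}) follows from (\ref{eq:a}). The processes $a$ and $q$ are adapted and $C^1$. By It\^o's formula, the right-hand side of (\ref{eq:diamond}) therefore becomes $\int\tilde p\cdot\dd X$ if $\Phi_t$ and $\partial_t\Phi_t$ are evaluated at $X_t$ instead of $Y_t$. To obtain (\ref{eq:identity}), expand these two quadratic functions about $Y_t$ and use $\nabla\partial_t\Phi_t(Y_t)=\dot a_t+\dot q_tY_t=\lambda(\psi(Y_t)-p_t)$. \qed
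\end{proof}

The fast rate $\delta^{-1}$ enters the error integrals in (\ref{eq:identity}) only at second order in $\xi$. The first-order term carries the factor $\lambda$. The plain filter needs $\lambda\approx N^2$ in order to follow a feature of frequency $N$. With the prediction term, $\lambda$ can be lowered to a constant.

\begin{remark}
Removing stochastic integrals through integration by parts goes back to robust filtering \cite{Clark}. That the symmetric part of an iterated integral can be computed from increments alone is basic in rough path theory and is used in \cite{CNNR,Reich}. Making an estimating equation insensitive to first order to a nuisance quantity is Neyman's idea \cite{Neyman}. Here the nuisance is the whole path $\xi$.
\end{remark}

\section{Frequentist analysis}\label{sec:upper}

The error of $\hat f_N$ has three parts: a truncation error $N^{-s}$, a stochastic error $N^{1+d/2}(\lambda T)^{-1/2}$ and a perturbation error $\eta N\lambda^{1/2}$. The next proposition makes this precise. From now on
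\[
\kappa=\tfrac12(s-d/2-1),\qquad \delta=N^{-2-\kappa},
\]
and $c,C,\nu$ denote positive constants which depend only on $d,s,R$ and may change from line to line.

\begin{proposition}\label{prop:upper}
There are constants $\lambda_0\ge1$ and $C_0$, depending only on $d,s,R$, with the following property. Let $\lambda_0\le\lambda\le N^2$ and $\lambda T\ge N^{2s+2+d}$. Assume that either (i) the model is causal and $\iota=1$, or (ii) the model is arbitrary, $\iota=0$ and $\lambda=N^2$. Then
\[
\PP\big(\|\hat f_N-f\|>C_0N^{-s}\big)\le C\big(N^{-\nu}+\vartheta\big),\qquad \vartheta:=\eta\lambda^{1/2}N^{s+1}.
\]
\end{proposition}

The proof occupies Sections \ref{sec:prelim}--\ref{sec:anticipating}. We may assume that $N$ is large and $\vartheta\le1$. With $D=N^{d/2}$, we then have
\begin{equation}\label{eq:scales}
1\le\lambda\le N^2\le\delta^{-1},\qquad D\delta^{-1}\eta\le N^{-\kappa},\qquad D^2T^{-1/2}\le N^{-1}.
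\end{equation}
The constants in Section \ref{sec:prelim} and Lemma \ref{lem:filter} use only (\ref{eq:scales}), and hence do not depend on $\lambda_0$.

\subsection{Preliminary estimates}\label{sec:prelim}

An event has \emph{high probability} if it fails with probability at most $CN^{-\nu}$, and $o(1)$ denotes a quantity bounded in modulus by $CN^{-\nu}$. By Markov's inequality, $\E|Z|=o(1)$ implies $Z=o(1)$ with high probability. We write
\[
\langle F,G\rangle_T=\frac1T\int_0^TF_t\cdot G_t\,\dd t,\qquad\|F\|_T^2=\langle F,F\rangle_T,\qquad \Xi=\|\xi\|_T+\|r\|_T .
\]
Since $\E\,\Xi\le2\eta$, we have with high probability
\begin{equation}\label{eq:Xi}
D\delta^{-1}\Xi=o(1).
\end{equation}

Introduce the norm and the operator
\[
\|u\|_\lambda^2=\lambda\|u\|^2+\|\nabla u\|^2,\qquad \cA u=\lambda u-\tfrac12\Delta u,
\]
and let $\cB$ be the unit ball of $(V_N,\|\cdot\|_\lambda)$. The operator $\cA$ is a bijection of $V_N$, and $\|\cA u\|\le\sqrt2N\|u\|_\lambda$ there. Let $\psi_1,\dots,\psi_n$, $n\asymp N^d$, be the $\|\cdot\|_\lambda$-orthonormal basis of sines and cosines times coordinate vectors. For a quantity $F^\psi$ which is linear in $\psi$, put $|F|_*^2=\sum_i|F^{\psi_i}|^2$. Then $|F^\psi|\le|F|_*$ for all $\psi\in\cB$. Summing over the basis and using (\ref{eq:filter}a) gives the pointwise bounds
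\begin{equation}\label{eq:crude}
\lambda^{1/2}|\psi|_*+|\nabla\psi|_*+N^{-1}|\nabla^2\psi|_*+N^{-2}|\nabla\cA\psi|_*+|q|_*+\delta|\dot q|_*\le CD .
\end{equation}

Let $f^N\in\cH$ be the projection of $f$ onto $V_N$, so that $\|f-f^N\|\le RN^{-s}$. We represent the truncation error by $u^\star=N^{s+1}\cA^{-1}(f-f^N)$. Parseval's identity and the Cauchy--Schwarz inequality in the Fourier series give
\begin{equation}\label{eq:ustar}
N\|u^\star\|+\|\nabla u^\star\|\le C,\qquad\|\nabla^ju^\star\|_\infty\le CDN^{j-1}\quad(j=0,1,2),
\end{equation}
and $u^\star\in C^2$.

\begin{lemma}\label{lem:occupation}
With high probability,
\begin{equation}\label{eq:occ}
c\|\phi\|\le\|\phi(X)\|_T\le C\|\phi\|
\end{equation}
for all scalar or tensor-valued trigonometric polynomials $\phi$ with frequencies $|k|\le N$, and
\begin{equation}\label{eq:occu}
\lambda^{1/2}\|u(X)\|_T+\|\nabla u(X)\|_T\le C\qquad\mbox{for all }u\in\cB\cup\{u^\star\}.
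\end{equation}
\end{lemma}

\begin{proof}
Let $F:\mathbb{T}^d\to\mathbb{R}^m$ be deterministic with $|F|\le CD$ and $|\nabla F|\le CDN$. We show that, with high probability,
\begin{equation}\label{eq:occF}
c\|z\cdot F\|-o(1)\le\|z\cdot F(X)\|_T\le C\|z\cdot F\|+o(1)\qquad\mbox{for all }|z|\le1 .
\end{equation}
The lemma follows on taking for $F$ an $L^2$-orthonormal basis of the scalar trigonometric polynomials, and then $F=(Nu^\star,\nabla u^\star)$.

Let $L=\lfloor T\rfloor-1\ge T/2$. For $j=1,\dots,L$ and $t\in[j,j+1)$, let $\bar X_t$ be the solution of $\dd\bar X=f(\bar X)\dd t+\dd W$ started from $X_{j-1}$ at time $j-1$. At the remaining times put $\bar X=X$. Gronwall's lemma gives $|X_t-\bar X_t|\le C\int_{j-1}^{j+1}|r|\,\dd\tau$, whence
\[
\E\|F(X)-F(\bar X)\|_T\le CDN\eta=o(1).
\]
Set $\Gamma_j=\int_j^{j+1}F(\bar X_t)F(\bar X_t)^{\rm T}\dd t$. By the two-sided Gaussian bounds for diffusions with bounded drift \cite{Aronson}, the transition density modulo $2\pi$ lies in $[c,C]$ at all times in $[1,2]$. Thus
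\[
c\|z\cdot F\|^2\le z\cdot\E[\Gamma_j\,|\,\mathcal{F}_{j-1}]z\le C\|z\cdot F\|^2 .
\]
The matrices $\Gamma_j-\E[\Gamma_j|\mathcal{F}_{j-1}]$ have norm at most $CD^2$ and are uncorrelated when their indices differ by two or more. Their sum divided by $T$ therefore has expected norm at most $CD^2T^{-1/2}=o(1)$. The remaining times contribute at most $CD^2/T$ to $\|z\cdot F(\bar X)\|_T^2$. This proves (\ref{eq:occF}). \qed
\end{proof}

We next reduce Proposition \ref{prop:upper} to two inequalities. For $\psi,u\in V_N$ let
\[
G(\psi,u)=\langle p^\psi,(\cA u)(Y)\rangle_T,\qquad\Lambda(\psi)=\frac1T\int_0^Tp^\psi\diamond\dd Y-\langle p^\psi,f^N(Y)\rangle_T .
\]
With $\hat f_N=f^N+\cA w$, the system (\ref{eq:estimator}) reads $G(\cdot,w)=\Lambda$. Suppose that
\begin{align}
G(u,u)&\ge c\|u\|_\lambda^2&&\mbox{for all }u\in V_N,\label{eq:coercive}\\
|\Lambda(\psi)|&\le CN^{-s-1}&&\mbox{for all }\psi\in\cB.\label{eq:residual}
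\end{align}
Then the system is regular and $\|w\|_\lambda\le CN^{-s-1}$. Consequently
\[
\|\hat f_N-f\|\le\sqrt2N\|w\|_\lambda+RN^{-s}\le C_0N^{-s}.
\]
It thus suffices to prove (\ref{eq:coercive}) and (\ref{eq:residual}) outside an event of probability $C(N^{-\nu}+\vartheta)$.

\subsection{Causal data}\label{sec:causal}

\begin{lemma}\label{lem:filter}
In a causal model, and for $\iota\in\{0,1\}$, the following holds with high probability, simultaneously for all $\psi\in\cB$ and $u\in\cB\cup\{u^\star\}$:
\begin{gather}
\|q-\iota S\psi(X)\|_T=o(1),\label{eq:qest}\\
\|\tilde p\|_T+\|p\|_T+\|\psi(Y)\|_T\le C\lambda^{-1/2},\label{eq:pest}\\
\begin{split}
\big|\langle\tilde p,(\cA u)(X)\rangle_T-\lambda\langle\psi(X),u(X)\rangle_T&-\iota\langle S\psi(X),Su(X)\rangle_T\big|\\
&\le C\lambda^{-1/2}+o(1).
\end{split}\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
For (\ref{eq:qest}) we may assume $\iota=1$. Put $\phi=S\psi$ and $\rho=N^{-1-\kappa/4}$. For $\tau\le t$ let $\Theta_{\tau,t}=W_t-W_\tau+\int_\tau^tf(X)$, so that $Y_\tau=X_t-\Theta_{\tau,t}+\xi_\tau-\int_\tau^tr$. The Taylor series of $\phi$ and (\ref{eq:crude}) give
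\[
|\phi(Y_\tau)-\phi(X_t)|\le\sum_{j\ge1}\frac{\rho^j}{j!}|\nabla^j\phi(X_t)|+CD\,{\bf 1}_{\{|\Theta_{\tau,t}|>\rho\}}+CDN\Big(|\xi_\tau|+\int_\tau^t|r|\Big).
\]
We insert this into
\[
q_t-\phi(X_t)=\int_0^t\delta^{-1}e^{-(t-\tau)/\delta}\big(\phi(Y_\tau)-\phi(X_t)\big)\dd\tau-e^{-t/\delta}\phi(X_t).
\]
Since $\|\nabla^j\phi\|\le N^j$, the series has $\|\cdot\|_T$-norm at most $C(e^{\rho N}-1)=o(1)$ by (\ref{eq:occ}). All other terms are bounded by a process $Z_t$ which does not depend on $\psi$. For every integer $m\geq 1$ we have $\PP(|\Theta_{\tau,t}|>\rho)^{1/2}\le C_m\rho^{-m}(\sqrt{t-\tau}+t-\tau)^m$, and $\delta^{1/2}/\rho=N^{-\kappa/4}$. Minkowski's inequality therefore gives
\[
\E\|Z\|_T\le C_mDN^{-m\kappa/4}+CDN\eta+CDT^{-1/2}.
\]
This is $o(1)$ for a fixed $m>2d/\kappa$, which proves (\ref{eq:qest}). In particular, $\|q\|_T\le C$.

Next, (\ref{eq:crude}) shows that $|h|_*\le CD\delta^{-1}(|\xi|+|r|)$. Hence $\|h\|_T=o(1)$ by (\ref{eq:Xi}), and variation of constants in (\ref{eq:ptilde}) gives
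\begin{equation}\label{eq:pmoment}
\sup_{t\le T}\E|\tilde p_t|_*^2\le CD^2/\lambda .
\end{equation}
Consider the bilinear forms
\[
\frac1T\int_0^T\tilde p^\psi\cdot q^{\psi'}\dd W,\qquad\frac1T\int_0^T\big(q^\psi u(X)+\nabla u(X)^{\rm T}\tilde p^\psi\big)\cdot\dd W,\qquad\frac1T\,\tilde p^\psi_T\cdot u(X_T).
\]
Sum their squares over $\psi,\psi'\in\{\psi_i\}$ and $u\in\{\psi_i\}\cup\{u^\star\}$. By the It\^o isometry, (\ref{eq:crude}), (\ref{eq:ustar}) and (\ref{eq:pmoment}), the sum has expectation at most $CD^4/T=o(1)$. With high probability, all three forms are thus $o(1)$, uniformly in $\psi,\psi'\in\cB$ and $u\in\cB\cup\{u^\star\}$.

It\^o's formula for $|\tilde p|^2$, together with $|\tilde p_T|^2\ge0$ and (\ref{eq:occu}), now yields
\[
2\lambda\|\tilde p\|_T^2\le2\langle\tilde p,\lambda\psi(X)+qf(X)+h\rangle_T+\|q\|_T^2+o(1)\le C\lambda^{1/2}\|\tilde p\|_T+C .
\]
Hence $\|\tilde p\|_T\le C\lambda^{-1/2}$. Since $\|p-\tilde p\|_T+\|\psi(Y)-\psi(X)\|_T\le CD\,\Xi$, we obtain (\ref{eq:pest}) from (\ref{eq:Xi}) and (\ref{eq:occu}).

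Finally, apply It\^o's formula to $\tilde p\cdot u(X)$. With all functions evaluated at $X$, it gives
\begin{multline*}
\langle\tilde p,\cA u\rangle_T=\lambda\langle\psi,u\rangle_T+\langle q,\nabla u\rangle_T+\big\{\langle qf,u\rangle_T+\langle\tilde p,(\nabla u)f\rangle_T\big\}\\
+\big\{\langle h,u\rangle_T+\langle\tilde p,(\nabla u)r\rangle_T\big\}+o(1).
\end{multline*}
The first bracket is bounded by $C\lambda^{-1/2}$ and the second by $C\|h\|_T+CD\,\Xi=o(1)$. As $q$ is symmetric, $\langle q,\nabla u\rangle_T=\langle q,Su\rangle_T$, and (\ref{eq:energy}) follows from (\ref{eq:qest}). \qed
\end{proof}

We now prove (\ref{eq:coercive}) and (\ref{eq:residual}) for causal models, both when $\iota=1$ and when $\iota=0$, $\lambda=N^2$. We work on the high-probability events obtained so far.

For $\psi,u\in\cB$, the bounds (\ref{eq:crude}), (\ref{eq:occ}) and (\ref{eq:pest}) give
\[
|G(\psi,u)-\langle\tilde p,(\cA u)(X)\rangle_T|\le CDN^2\,\Xi\,\|p\|_T+\|q\xi\|_T\|(\cA u)(X)\|_T\le CDN^2\,\Xi,
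\]
which is $o(1)$. For $\|u\|_\lambda=1$, (\ref{eq:energy}) and (\ref{eq:occ}) therefore imply
\[
G(u,u)\ge c\big(\lambda\|u\|^2+\iota\|Su\|^2\big)-C\lambda^{-1/2}-o(1).
\]
The expression in parentheses is at least $1/2$. For $\iota=1$ this follows from Korn's identity $2\|Su\|^2=\|\nabla u\|^2+\|{\rm div}\,u\|^2$. For $\lambda=N^2$ it follows from $\|\nabla u\|\le N\|u\|$. Choosing $\lambda_0$ large enough gives (\ref{eq:coercive}).

By (\ref{eq:identity}), the residual is
\begin{align*}
\Lambda(\psi)={}&\frac1T\int_0^T\tilde p\cdot\dd W+N^{-s-1}\langle\tilde p,(\cA u^\star)(X)\rangle_T+\frac1{2T}(p_T+\tilde p_T)\cdot\xi_T\\
&+\langle\tilde p,r+f^N(X)-f^N(Y)\rangle_T-\langle q\xi,f^N(Y)\rangle_T\\
&-\lambda\langle\psi(Y)-p,\xi\rangle_T+\tfrac12\langle\dot q\xi,\xi\rangle_T .
\end{align*}
Let $\psi\in\cB$. The second term is at most $CN^{-s-1}$ in modulus, by (\ref{eq:energy}) and (\ref{eq:occu}). The supremum of the third has expectation at most $CD\eta/T\le C\eta$, by (\ref{eq:pmoment}). The last four terms are bounded by $C\lambda^{1/2}\Xi$. Here we use (\ref{eq:pest}), $\|q\|_T\le C$, the $C^1$-bound on $f^N$, and $\|\dot q\xi\|_T\le CD\delta^{-1}\Xi=o(1)$. Since $\lambda^{1/2}\eta=\vartheta N^{-s-1}$, these five terms together exceed $N^{-s-1}$ for some $\psi\in\cB$ with probability at most $C\vartheta$.

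For the first term we use the method of mixtures \cite{PLS}. Let $\mathsf{M}\in\mathbb{R}^n$ have the components $\int_0^T\tilde p^{\psi_i}\cdot\dd W$. On the event $E$ on which (\ref{eq:pest}) holds, the quadratic variation of $z\cdot\mathsf{M}$ is at most $\varsigma|z|^2$ for all $z$, where $\varsigma=CT/\lambda$. Hence $\E[{\bf 1}_E\exp(z\cdot\mathsf{M}-\varsigma|z|^2/2)]\le1$. Integrating over $z\sim{\rm N}(0,\varsigma^{-1}I)$ gives
\[
\E\big[{\bf 1}_E\exp(|\mathsf{M}|^2/(4\varsigma))\big]\le2^{n/2},\qquad\mbox{so that}\qquad\PP\big(E,\ |\mathsf{M}|^2>4\varsigma n\big)\le e^{-n/2}.
\]
With high probability, the first term is therefore bounded by $|\mathsf{M}|/T\le C(N^d/(\lambda T))^{1/2}\le CN^{-s-1}$. This proves (\ref{eq:residual}), and with it case (i) of Proposition \ref{prop:upper}.

\subsection{Anticipating data}\label{sec:anticipating}

In case (ii), let $\bar p$, $\bar G$ and $\bar\Lambda$ be computed from $X$ instead of $Y$. Replacing $\xi$ by zero gives a causal model, so Section \ref{sec:causal} applies to these quantities. Young's convolution inequality gives, for $\psi\in\cB$,
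\[
\|p-\bar p\|_T\le\|\psi(Y)-\psi(X)\|_T\le CD\,\Xi .
\]
With high probability, we thus have $\|p\|_T+\|\psi(Y)\|_T\le C/N$ and $|G-\bar G|\le CDN^2\,\Xi=o(1)$ on $\cB\times\cB$. This yields (\ref{eq:coercive}).

Let $\dd I=\dd X-f^N(X)\dd t$ and $J_\tau=\int_\tau^T\lambda e^{-\lambda(t-\tau)}\dd I_t$. By (\ref{eq:model}), $\E|J_\tau|^4\le CN^4$. We have
\[
\Lambda-\bar\Lambda=\frac1T\int_0^Tp\cdot\dd\xi+\langle p,f^N(X)-f^N(Y)\rangle_T+\frac1T\int_0^T(p-\bar p)\cdot\dd I .
\]
Both integrals have $C^1$ integrands and can be evaluated pathwise. Integrating the first by parts and exchanging the order of integration in the second, we find
\begin{multline*}
\Lambda-\bar\Lambda=\frac1Tp_T\cdot\xi_T-\lambda\langle\psi(Y)-p,\xi\rangle_T\\
+\langle p,f^N(X)-f^N(Y)\rangle_T+\langle\psi(Y)-\psi(X),J\rangle_T .
\end{multline*}
Moreover, $|\psi(Y)-\psi(X)|\le|\nabla\psi(X)||\xi|+CDN|\xi|^2$. By (\ref{eq:occu}), with high probability,
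\[
\sup_{\cB}|\Lambda-\bar\Lambda|\le C\Big(\frac DT|\xi_T|+N\,\Xi+\big\||\xi||J|\big\|_T+DN\langle|\xi|^2,|J|\rangle_T\Big).
\]
The right-hand side has expectation at most $C(N\eta+DN^2\eta^2)\le CN\eta=C\vartheta N^{-s-1}$. Markov's inequality gives (\ref{eq:residual}) and completes the proof of Proposition \ref{prop:upper}. \qed

\subsection{Choice of the parameters}

We now prove the upper bounds in Theorem \ref{thm}. For (\ref{eq:ratec}) take $\iota=1$ and $\lambda_N=\max\{\lambda_0,N^{2s+2+d}/T\}$. For (\ref{eq:ratea}) take $\iota=0$ and $\lambda_N=N^2$. Let $\mathcal{N}$ consist of the numbers $2^jN_0\le T^{1/(2s+d)}$, $j\ge0$, where $N_0\ge\lambda_0^{1/2}$. Proposition \ref{prop:upper} applies to every $N\in\mathcal{N}$.

Following Lepski \cite{Lepski}, let $\hat N$ be the largest $N\in\mathcal{N}$ such that
\[
\|\hat f_N-\hat f_{N'}\|\le2C_0(N')^{-s}\qquad\mbox{for all }N'\in\mathcal{N}\mbox{ with }N'\le N .
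\]
Let $\hat f$ be the projection of $\hat f_{\hat N}$ onto the $L^2$-ball of radius $R$, with $\hat f=0$ if $\mathcal{N}$ is empty. This estimator does not involve $\eta$.

Let $N_*$ be the largest $N\in\mathcal{N}$ with $\eta\lambda_N^{1/2}N^{s+1}\le\vartheta_0$. Summing two geometric series, we find that $\|\hat f_N-f\|\le C_0N^{-s}$ for all $N\le N_*$ in $\mathcal{N}$, except with probability $C(N_0^{-\nu}+\vartheta_0)$. We fix $N_0$ and $\vartheta_0$ so that this is at most $\alpha$. Outside the exceptional event, $\hat N\ge N_*$ and hence $\|\hat f-f\|\le3C_0N_*^{-s}$.

For $\iota=1$, the number $N=2N_*$ violates at least one of the conditions
\[
N^{2s+d}\le T,\qquad\eta T^{-1/2}N^{2s+2+d/2}\le\vartheta_0,\qquad\eta\lambda_0^{1/2}N^{s+1}\le\vartheta_0 .
\]
Thus $N_*^{-s}$ is bounded by a multiple of the corresponding term in (\ref{eq:ratec}). For $\iota=0$, it violates $N^{2s+d}\le T$ or $\eta N^{s+2}\le\vartheta_0$, which gives (\ref{eq:ratea}). If $N_*$ does not exist, then $N_0$ violates one of these conditions. The asserted rate is then bounded below by a constant, and $\|\hat f-f\|\le2R$ suffices. \qed

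\section{Least favourable data}\label{sec:lower}

\subsection{Causal perturbations}

We hide an oscillating drift by accumulating its effect in $\xi$ and releasing it slowly through feedback. Let
\[
N_1=T^{\frac1{2s+d}},\qquad N_2=(T/\eta^2)^{\frac1{4s+4+d}},\qquad N_3=\eta^{-\frac1{s+1}},
\]
with $N_2=N_3=\infty$ if $\eta=0$. Put $N_\circ=\min_iN_i\ge1$ and $N=\lceil32N_\circ\rceil$. We must show that $\mathcal{E}_{\rm causal}\ge cN^{-s}$.

Fix a non-zero $\varphi\in C_c^\infty((0,2\pi)^d)$. For $\omega=(\omega_j)\in\{0,1\}^{N^d}$, indexed by $j\in\{0,\dots,N-1\}^d$, define periodic functions by
\[
v_\omega(x)=c_1N^{-s-2}\sum_j\omega_j\,\varphi(Nx-2\pi j)\quad\mbox{on }[0,2\pi]^d,\qquad f_\omega=-\tfrac12(\Delta v_\omega)\,e_1 .
\]
We have $\|f_\omega\|_{H^m}\le C_mc_1N^{m-s}$ for integers $m\ge0$, and by interpolation also for $m=s$. Given a small constant $c_0\in(0,1/5]$, we can therefore fix $c_1>0$ such that $f_\omega\in\cH$ and
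\begin{equation}\label{eq:bumps}
|v_\omega|\le c_0N^{-s-2},\qquad|\nabla v_\omega|\le c_0N^{-s-1},\qquad|f_\omega|\le N^{-s}.
\end{equation}
The Varshamov--Gilbert bound \cite{Tsybakov} provides a set $\Omega$ of at least $2^{N^d/8}\ge16$ indices with mutual Hamming distance at least $N^d/8$. The corresponding drifts are $cN^{-s}$-separated in $L^2$.

Suppose that for each $\omega$ there is a causal model with drift $f_\omega$ in which
\begin{equation}\label{eq:goal}
Y_t=W_t+\int_0^tb_\tau\,\dd\tau,\qquad\E\int_0^T|b_t|^2\dd t\le N_\circ^d,
\end{equation}
with $b$ adapted. The relative entropy of the law of $Y$ with respect to Wiener measure is at most $\frac12\E\int|b|^2\dd t$ \cite{Lehec}, and hence at most $N^d/64\le\frac14\log|\Omega|$. By Fano's inequality, every rule for identifying $\omega\in\Omega$ then errs, for some $\omega$, with probability at least $1-\frac14-\log2/\log|\Omega|\ge\frac12>\alpha$. This gives the required bound. It remains to construct models with (\ref{eq:goal}). We take $X_0=0$, drop the index $\omega$, and note that $v(0)=0$.

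\paragraph{The case $N_\circ=N_1$.} Take $r=\xi=0$. Then $b=f(X)$, and $TN^{-2s}\le N_1^d$.

\paragraph{The case $N_\circ=N_2$.} The inequalities $N_2\le N_1$ and $N_2\le N_3$ mean that
\[
N_2^{-s-2}\le\eta\qquad\mbox{and}\qquad\mu:=\eta^{-2}N_2^{-2s-2}\ge1 .
\]
Take $r=0$ and $\xi=(v(X)+\eta z/2)\,e_1$, where $z_0=0$ and
\[
\dd z=-\mu\tan z\,\dd t-\frac2\eta\nabla v(X)\cdot\dd X .
\]
By (\ref{eq:bumps}), $|2\nabla v/\eta|\le\mu^{1/2}/2$. The drift of $U(z)=-\log\cos z\geq 0$ is therefore at most
\[
-\mu\tan^2z+\frac\mu2|\tan z|+\frac\mu8(1+\tan^2z)\le\frac\mu8\,(3-5\tan^2z).
\]
Stopping at the exit times from compact subintervals of $(-\pi/2,\pi/2)$ shows that $z$ never reaches $\pm\pi/2$ and that $\E\int_0^T\tan^2z\,\dd t\le T$. In particular, $\sup_t|\xi_t|\le(1/5+\pi/4)\eta\le\eta$. It\^o's formula gives
\[
\dd\xi=-f(X)\,\dd t-\tfrac12\eta\mu\tan z\;e_1\dd t .
\]
Hence $b=-\frac12\eta\mu\tan z\;e_1$, and (\ref{eq:goal}) follows from $\eta^2\mu^2T=N_2^d$.

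\paragraph{The case $N_\circ=N_3$.} Solve $\dot\xi=-\xi-f(W-\xi)$ with $\xi_0=0$, and put $X=W-\xi$ and $r=\xi$. Then $\dd X=(f(X)+r)\dd t+\dd W$ and $Y=W$, so that $b=0$. We must check the size of $\xi$. Since $|\xi|\le\|f\|_\infty\le1$, the drift of $X$ is bounded by two. Applying It\^o's formula to $\xi-v(X)e_1$ gives
\[
\xi_t=\Big(v(X_t)-\int_0^te^{-(t-\tau)}\big\{v(X_\tau)\,\dd\tau+\nabla v(X_\tau)\cdot\dd X_\tau\big\}\Big)e_1 .
\]
Here $|v|,|\nabla v|\le c_0\eta$ by (\ref{eq:bumps}). Thus $(\E|\xi_t|^4)^{1/4}\le Cc_0\eta\le\eta$ if $c_0$ is small enough. This proves the lower bound in (\ref{eq:ratec}).

\medskip

The first two cases use $r=0$ and $\sup_t|\xi_t|\le\eta$. To obtain the first two terms of (\ref{eq:ratec}) within this smaller class for all $(T,\eta)$, repeat the argument with $N_\circ=\min\{N_1,N_2\}$. The inequality $\mu\ge1$ may then fail. It was used only to bound $|2\nabla v\cdot f/\eta|$ by $\mu/2$, and this bound remains true if $N_2\le\eta^{-1}$, since then $|f|\le N_2^{-s}$ and $\mu^{1/2}=\eta^{-1}N_2^{-s-1}\ge N_2^{-s}$. If $N_2>\eta^{-1}$, we drive $z$ by $\dd W$ instead of $\dd X$. The term in question then disappears from the drift of $U(z)$, and $b$ acquires the additional term $(\nabla v\cdot f)(X)\,e_1$. To control it, we note that $N_2>\eta^{-1}$ means $N>32/\eta$, and we use a different construction, as follows.

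For $N_\circ=N_2>\eta^{-1}$, take the two drifts $f_\pm(x)=\pm c_0N^{-s}\sin(Nx_1)\,e_1$, with $c_0$ so small that $f_\pm\in\cH$. They differ by the translation $\pi e_1/N$, whose length is less than $\eta$. A solution for $f_+$, perturbed by the constant $\xi=\pi e_1/N$, is thus an exact solution for $f_-$. The two drifts cannot be distinguished, and one of them is estimated with an error of at least $cN^{-s}$ with probability at least $1/2$. This completes the proof of the causal lower bounds. \qed

\subsection{Anticipating perturbations}

An anticipating perturbation can turn a solution for one drift into an exact solution for another drift at a distance far below the wavelength. Markovian couplings of diffusions with different drifts are studied in \cite{EZ}. We need a bound which holds almost surely and at all times, and we obtain it by conditioning on exit times. The second step below is a path-space instance of the principle that Lipschitz tilts of strongly log-concave measures are close in the $L^\infty$ transport distance; see \cite{KMP}.

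\begin{proposition}\label{prop:coupling}
There is a universal constant $K$ such that, for $0\le\beta\le1$, the diffusions
\[
\dd X_t^\pm=\pm\beta\sin X_t^\pm\,\dd t+\dd W_t^\pm,\qquad X_0^\pm=0,
\]
can be realised on one probability space with $\sup_{t\ge0}|X_t^+-X_t^-|\le2K^2\beta$ almost surely.
\end{proposition}

\begin{proof}
Let $\sigma$ be the exit time from $(-2\pi,2\pi)$. We first show that $(\sigma,X_\sigma^\pm)$ has the same law for both signs. The drift is odd about every multiple of $\pi$. The successive moves between neighbouring points of $\pi\mathbb{Z}$ therefore form a simple symmetric random walk which is independent of the durations of its steps. The durations are independent and alternate between two laws. Changing the sign of the drift amounts to a shift by $\pi$, which exchanges these two laws. The claim follows because the walk needs an even number of steps to reach $\pm2\pi$.

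Next we couple the two paths conditionally on $\sigma=\ell$ and $X_\sigma=2\pi$. Under this conditioning, Brownian motion becomes the $h$-transform
\begin{equation}\label{eq:bridge}
\dd Z_t=\partial_x\log k_{\ell-t}(Z_t)\,\dd t+\dd B_t,\qquad t<\ell,
\end{equation}
where $k_t(x)$ is the density of an exit through $2\pi$ at time $t$, starting from $x$. Up to a constant factor,
\[
k_t(x)=\sum_{j\ge1}j\,e^{-j^2t/32}\sin(jy),\qquad y=\frac{2\pi-x}4\in(0,\pi).
\]
The Dirichlet heat kernel of an interval is log-concave \cite{BL}, and $k_t$ is a limit of positive multiples of this kernel as one argument tends to $2\pi$. Hence $\partial_x^2\log k_t\le0$ for all $t$. Moreover, $\sin(jy)/\sin y$ and its first two derivatives are bounded by $j^3$, so $e^{t/32}k_t/\sin y\to1$ in $C^2$ as $t\to\infty$. Since $\partial_x^2\log\sin y\le-1/16$, there is a $t_0$ with $\partial_x^2\log k_t\le-1/32$ for $t\ge t_0$.

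The drift in (\ref{eq:bridge}) thus has $x$-derivative at most $-m(t)$, where $m(t)=\frac1{32}{\bf 1}_{\{t\le\ell-t_0\}}$. With $K=32+t_0$, we have for all $0\le t\le\ell$
\begin{equation}\label{eq:K}
\int_t^\ell e^{-\int_t^\tau m}\,\dd\tau\le K,\qquad\int_0^te^{-\int_\tau^tm}\,\dd\tau\le K .
\end{equation}

By Girsanov's theorem and It\^o's formula, the law of $X^\pm$ stopped at $\sigma$ has the density $\exp(-\int_0^\sigma V_\pm(X_t)\,\dd t)$ with respect to stopped Brownian motion, where
\[
V_\pm(x)=\tfrac12\big(\pm\beta\cos x+\beta^2\sin^2x\big),\qquad|V_\pm'|\le\beta .
\]
There is no boundary term, because $\cos X_\sigma=\cos X_0$. The conditioned process $Z^\pm$ therefore solves (\ref{eq:bridge}) with the additional drift $\partial_x\log H_\pm(t,Z_t^\pm)$, where
\[
H_\pm(t,x)=\E\Big[\exp\Big(-\int_t^\ell V_\pm(Z_\tau)\,\dd\tau\Big)\,\Big|\,Z_t=x\Big].
\]
This function is a ratio of two exit densities and is smooth for $t<\ell$ and $|x|<2\pi$. All three equations thus have locally Lipschitz drifts and weak solutions which stay in the interval before time $\ell$. Hence they have unique strong solutions, which depend measurably on $(\ell,B)$.

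Two solutions of (\ref{eq:bridge}), started at time $t$ from $x$ and $x'$ and driven by the same $B$, are at distance at most $|x-x'|\exp(-\int_t^\tau m)$ at time $\tau$. The first bound in (\ref{eq:K}) then gives $|\partial_x\log H_\pm|\le K\beta$. Now drive $Z^+$ and $Z^-$ by the same $B$. Their difference is absolutely continuous, and
\[
\frac{\dd}{\dd t}|Z^+-Z^-|\le-m(t)\,|Z^+-Z^-|+2K\beta .
\]
The second bound in (\ref{eq:K}) gives $|Z^+-Z^-|\le2K^2\beta$ on $[0,\ell]$. Both paths end at $2\pi$ at time $\ell$. An exit through $-2\pi$ is treated by reflection.

Finally, draw independent copies of $(\sigma,X_\sigma)$, fill in each of them with an independent coupled pair, and concatenate. By periodicity and the strong Markov property, the resulting paths have the laws of $X^+$ and $X^-$. \qed
\end{proof}

We can now prove the lower bound in (\ref{eq:ratea}). Its first term follows from the case $\eta=0$ above. For the second, let $N=\lceil\eta^{-1/(s+2)}\rceil$ and $\beta=c_0N^{-s-1}$. Complete the rescaled processes $N^{-1}X^\pm_{N^2t}$ by $d-1$ common independent Brownian coordinates. This gives exact solutions $\mathsf{X}^\pm$, each in its own filtration, for the drifts
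\[
f_\pm(x)=\pm c_0N^{-s}\sin(Nx_1)\,e_1 .
\]
For small $c_0$ we have $f_\pm\in\cH$ and $\sup_t|\mathsf{X}_t^+-\mathsf{X}_t^-|\le2K^2c_0N^{-s-2}\le\eta$. The same observations $Y=\mathsf{X}^-$ thus arise from a data model with drift $f_+$ and from one with drift $f_-$. In one of the two, any estimator has an error of at least $\frac12\|f_+-f_-\|\ge c\eta^{s/(s+2)}$ with probability at least $1/2$. The proof of Theorem \ref{thm} is complete. \qed

\section{An explicit example}\label{sec:example}

A sensor without memory already prevents the plain filter from reaching the causal rate.

\begin{proposition}
Let $0<\eta\le1$ and $\iota=0$, and fix any $N\ge1$ and $\lambda>0$. There is a causal model with $r=0$ and $\sup_t|\xi_t|\le\eta$ in which, almost surely,
\[
\liminf_{T\to\infty}\|\hat f_N-f\|\ge c\,\eta^{s/(s+2)} .
\]
\end{proposition}

\begin{proof}
Let $k=\lceil\eta^{-1/(s+2)}\rceil$, $\beta=c_0k^{-s}$ and $g(x)=\beta\sin(kx_1)e_1$, where $c_0\le1/(16\pi)$ is so small that $g\in\cH$. If $N<k$, then $g$ is orthogonal to $V_N$, and exact data with $f=g$ give an error of at least $\|g\|$.

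Let $N\ge k$. We take $f=0$ and $X=W$, and define $\phi$ by
\[
\phi'=\big(E-4\beta k^{-1}\cos(k\phi)\big)^{1/2},\qquad\phi(0)=0 .
\]
By the intermediate value theorem, there is an $E$ with $|E-1|\le4\beta/k$ for which $\phi(2\pi/k)=2\pi/k$. Then $\phi(x)-x$ has period $2\pi/k$ and $|\phi'-1|\le8\beta/k$. Hence $|\phi(x)-x|\le16\pi\beta k^{-2}\le\eta$. Let $Y=F(W)$ with $F(x)=(\phi(x_1),x_2,\dots,x_d)$. Since $\frac12\phi''=\beta\sin(k\phi)$,
\begin{equation}\label{eq:sensor}
\dd Y_t=g(Y_t)\,\dd t+\nabla F(W_t)\,\dd W_t .
\end{equation}
As $g\in V_N$, the system (\ref{eq:estimator}) becomes
\[
\langle p^\psi,(\hat f_N-g)(Y)\rangle_T=\frac1T\int_0^Tp^\psi\cdot\nabla F(W)\,\dd W .
\]
The right-hand side tends to zero, because the integrand is bounded. For $\psi'\in V_N$, let $u=\cA^{-1}(\psi'\circ F)$. It\^o's formula for $p^\psi\cdot u(W)$ and the ergodic theorem on $\mathbb{T}^d$ give
\[
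\langle p^\psi,\psi'(Y)\rangle_T\to\lambda\big\langle\psi\circ F,\cA^{-1}(\psi'\circ F)\big\rangle_{L^2}.
\]
This form is positive definite. Hence $\hat f_N\to g$, whereas $f=0$. \qed
\end{proof}

In contrast, the estimator with $\iota=1$ has an error of order at most $\eta^{s/(s+1)}$ on these data once $T\ge\eta^{-(2s+2+d)/(s+1)}$. Equation (\ref{eq:sensor}) explains the difference. The function $g$ is the true It\^o drift of $Y$, so any method which consistently recovers that drift is misled. The distortion is revealed by a small oscillation in the diffusion coefficient of $Y$, and (\ref{eq:diamond}) compares this coefficient with its known value. In particular, the gain in (\ref{eq:ratec}) cannot be had if the diffusion coefficient is an unknown function of the state.

\section{Conclusions}\label{sec:conclusions}

We have determined the minimax accuracy of nonparametric drift estimation from perturbed data, for perturbations of any size $\eta\le1$ and with a data-driven choice of the tuning parameters. Exponential filtering is optimal if nothing is known about the data errors except their size. If they are causal, one derivative can be gained, and the filter (\ref{eq:filter}) gains it.

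Several questions remain. Our lower bound for the last term in (\ref{eq:ratec}) uses the model error $r$ and the moment form of the constraint on $\xi$. For purely uniform causal perturbations of exact solutions, we have established the optimal rate only for $T\le\eta^{-(2s+2+d)/(s+1)}$. The rates are worst-case statements, and a specific system such as (\ref{eq:twoscale}) may allow faster ones. Finally, we have not treated multiplicative noise, non-periodic drifts or the regularities $s\le d/2+1$, and the practical performance of (\ref{eq:filter}) has still to be tested.

\end{document}
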